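# RECOVERY GUARANTEES FOR BASIS-PURSUIT DE-QUANTIZING WITHOUT DITHER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal that is sparse in a fixed dictionary, such as the discrete cosine transform (DCT), is rounded sample by sample. We ask whether the randomness of a typical sparse signal can replace the random matrices and random dither used in existing de-quantizing guarantees. We show that it can, for every incoherent tight frame with flat entries. For $k$ random atoms with Gaussian amplitudes and $m$ samples, basis-pursuit de-quantizing with an $\ell_\infty$ constraint reduces the quantization error by a factor $k/m$, up to logarithms. This factor is optimal, and two bits per sample suffice. In contrast, an $\ell_p$ constraint with any fixed finite $p$ leaves a relative error bounded away from zero.

*Index Terms*— Sparse signal recovery, de-quantizing, consistent reconstruction, dither, deterministic dictionaries.

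## 1. INTRODUCTION

Let $x\in\mathbb R^{n_a}$ be observed through
$$z=Q_\alpha(Ax)=Ax+n, \tag{1}$$
where $A\in\mathbb R^{m\times n_a}$, $n_a\ge m\ge2$, has unit-norm columns and $Q_\alpha$ rounds each entry to $\alpha\mathbb Z$. Building on [2], Pope, Studer, and Baes [1] studied the programs
$$(\mathrm{BP\,DQ}_{p,q})\qquad \text{minimize }\|\hat x\|_q\quad\text{s.t.}\quad\|z-A\hat x\|_p\le\varepsilon_p$$
for $2\le p\le\infty$ and $0<q\le1$. Their coherence-based error bound has order $\alpha\sqrt m$ for every $p$. Yet the choice of $p$ matters in their experiments, which include de-quantizing audio with a DCT dictionary.

In that application the dictionary is fixed, and it is too late to add dither. The noise $n$ is a function of the signal, so the signal is the only possible source of randomness. *Can $k$ random coefficients do the work of $m\gg k$ independent dither values, and which $\ell_p$ constraint exploits them?*

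**Contributions:** We prove that $(\mathrm{BP\,DQ}_{\infty,q})$ recovers a random $k$-sparse signal with error $\alpha k/\sqrt m$, up to logarithms, under a coherence condition. The guarantee covers approximately sparse signals and saturating quantizers with as few as three thresholds. We also prove that no decoder has a better rate, up to logarithms, and that every fixed finite $p$ gives an error of order at least $\alpha\sqrt m$.

**Notation:** The columns of $A$ are $a_l$, and $\mu=\max_{l\ne l'}|\langle a_l,a_{l'}\rangle|$ is the coherence. We write $x_{\mathcal S}$ for the restriction of $x$ to $\mathcal S$, $u_+=\max(u,0)$, and $L=\ln(2n_a)$. The $N(0,1)$ and $N(0,3/2)$ densities are $\gamma$ and $\tilde\gamma$. Constants $C,c>0$ may change between lines and depend only on the parameters declared fixed.

## 2. BACKGROUND

The following guarantee holds for all signals and all bounded noise.

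**Theorem 1** ([1, Thm. 3], case $q=1$)**.** *Let $\|n\|_p\le\varepsilon_p$, and let $\mathcal X$ index the $n_x$ largest entries of $x$ in magnitude. If $n_x<(1+\mu^{-1})/2$, the solutions of $(\mathrm{BP\,DQ}_{p,1})$ obey*
$$\|x-\hat x\|_2\le Cm^{1/2-1/p}\varepsilon_p+C\|x-x_{\mathcal X}\|_1,$$
*with $C$ depending on $\mu$ and $n_x$.*

For (1) with $\varepsilon_p=m^{1/p}\alpha/2$, the first term has order $\alpha\sqrt m$. This bound on the normalized error $\|x-\hat x\|_2/\sqrt m$ does not decay with $m$.

Decay is known when the acquisition is randomized. Up to logarithms, Xu and Jacques [3] obtain the rate $(k/m)^{1/2}$ for restricted isometries with independent uniform dither. Chen and Yuan [4] obtain $k/m$ by a non-convex iteration, using sub-Gaussian matrices with dither or Gaussian matrices with one-bit samples. Without dither, decay can fail for particular signals [5, Sec. 5].

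For deterministic acquisition, Thao and Vetterli [6] proved $1/m$ decay for consistent reconstruction of periodic band-limited signals with enough threshold crossings. There the signal lies in a fixed, known subspace. Wang and Xu [7] showed that linear reconstruction from undithered frame coefficients can have an error floor.

We know of no earlier guarantee with near-optimal decay that allows an unknown support, a deterministic dictionary, and no dither.

## 3. RECOVERY GUARANTEES WITHOUT DITHER

Throughout, $A$ is a *$K$-flat tight frame*:
$$AA^T=\frac{n_a}{m}I,\qquad \max_{i,l}|A_{il}|\le\frac K{\sqrt m}. \tag{2}$$
Examples are the DCT and Hadamard bases, unions of such bases, and any rescaled set of rows of a Hadamard matrix. In the spirit of the random-support models of [8], we take
$$x=x_0+\rho\sqrt{m/k}\,\sum_{j=1}^k g_je_{\omega_j}. \tag{3}$$
Here $x_0$ is any fixed vector and $e_l$ is the $l$th coordinate vector. The $\omega_j$ are uniform on $\{1,\dots,n_a\}$, the $g_j$ are standard Gaussian, and all are independent. The random part of each sample has root-mean-square value $\rho$. All probabilities in Theorems 2–5 refer to (3).

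Our main result is the following.

**Theorem 2.** *Fix $K,R\ge1$ and $\beta,q\in(0,1]$. There is a constant $C_*$ with the following property. Let $\alpha\le R\rho$ and*
$$C_*L^{15}\le k\le \frac{m}{C_*L^{25}}. \tag{4}$$
*Let $k\le n_x\le2k$, let $\mathcal X$ index the $n_x$ largest entries of $x$ in magnitude, and assume*
$$\mu(2n_x-1)\le1-\beta. \tag{5}$$
*Then, with probability at least $1-1/m$, every solution of $(\mathrm{BP\,DQ}_{\infty,q})$ with $\|n\|_\infty\le\varepsilon_\infty\le\alpha/2$ satisfies*
$$\|x-\hat x\|_2\le C_*\frac{\alpha kL^{25}}{\sqrt m}+C_*k^{\frac12-\frac1q}\|x-x_{\mathcal X}\|_q. \tag{6}$$

*Proof.* This is proved in Appendix A. ∎

Condition (5) is the condition of Theorem 1 with a margin $\beta$. For the DCT and Hadamard bases it holds at every sparsity level. If $\|x_0\|_0\le n_x-k$, the second term of (6) vanishes, and the bound of Theorem 1 is multiplied by a factor of order $kL^{25}/m$.

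Theorem 2 follows from a statement about the quantization cell, which needs no coherence assumption. Call $\hat x$ *consistent* with $x$ if, for every $i$, no quantizer threshold lies strictly between $(Ax)_i$ and $(A\hat x)_i$.

**Theorem 3.** *Fix $K,R,\Gamma\ge1$, and assume (4) with a sufficiently large $C_*$. Let the thresholds form a finite or infinite arithmetic progression of step $\alpha$. Suppose that at least $\max\{3,\rho/(R\alpha)\}$ of them lie within $R\rho$ of each $(Ax_0)_i$. Then, with probability at least $1-1/m$, every consistent $\hat x=x+h$ with*
$$\|h\|_1\le\sqrt{\Gamma k}\,\|Ah\|_2 \tag{7}$$
*satisfies $\|Ah\|_2\le C_*\alpha kL^{25}/\sqrt m$.*

*Proof.* This is proved in Appendix A. ∎

For $x_0=0$, this includes the two-bit quantizer with thresholds $-\rho,0,\rho$. The proof of Theorem 2 applies unchanged to such quantizers if each $(A\hat x)_i$ is constrained to the closure of its observed cell. For $q=1$, that decoder is a linear program.

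The proof uses the samples that lie close to a threshold, each of which bounds an entry of $Ah$ from one side. For independent uniform noise, these are the critical inequalities of Yi and Neykov [9]. Here all $m$ samples are functions of $k$ amplitudes, and our tail bounds are too weak for a direct union bound over $h$.

We therefore test only approximations of $Ah$ built from $J\ll k$ atoms, which inflates the error terms by $k/J$. Three thresholds allow us to cancel all Gaussian moments through degree five. Up to logarithms, this gains $(J/k)^{3/2}$, enough to pay for the inflation.

## 4. CONVERSE RESULTS

### 4.1. Comparison with other decoders

The $\ell_\infty$ constraint cannot be replaced by any fixed finite norm, even if $\|n\|_p$ is known exactly.

**Theorem 4.** *Fix $K$, $p\in[2,\infty)$, $q\in(0,1]$, and the ratio $\alpha/\rho$. Let $x_0=0$ and $k\le m$. With probability at least $1-CL^2/\sqrt k$, every solution of $(\mathrm{BP\,DQ}_{p,q})$ with $\varepsilon_p\ge\|n\|_p$ satisfies*
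$$\|x-\hat x\|_2\ge c\,\alpha\sqrt m .$$

*Proof.* This is proved in Appendix B. ∎

Since $\mathbb E\|x\|_2^2=\rho^2m$, this is a floor on the relative error. It comes from a correlation between the signal and its rounding error, which the white-noise model omits. The constant we obtain is very small for fine quantizers.

Next, an average-case version of the standard cell-counting argument (see [4, Thm. 1]) shows that (6) is optimal up to logarithms.

**Theorem 5.** *Fix $K,R$. Let $x_0=0$, $\alpha\le R\rho$, and $k\le m$. Every estimate $\hat x$ computed from $z$ and $\omega_1,\dots,\omega_k$ satisfies*
$$\|x-\hat x\|_2\ge c\,\alpha k/\sqrt{mL}$$
*with probability at least $1-1/m-2e^{-ck}$.*

*Proof.* This is proved in Appendix B. ∎

### 4.2. Role of the assumptions

Let $A$ be the Sylvester–Hadamard basis and $\alpha=\rho$. The conclusion of Theorem 3 fails in each of the following situations.

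*Worst-case amplitudes.* If $x\in\alpha\sqrt m\,\mathbb Z^m$, all samples lie at cell centers. Changing one coefficient by $\alpha\sqrt m/3$ leaves $z$ unchanged; compare [5, Sec. 5].

*Structured or very small supports.* Give a fixed support of size $k$ independent $N(0,\rho^2m/k)$ amplitudes, and suppose that the rows restricted to it take $H$ distinct values. With probability at least $1/2$, all samples are more than $c\alpha/H$ from the thresholds. A change of $c\alpha\sqrt m/H$ in one coefficient is then invisible. A subgroup of characters has $H=k$, and every support has $H\le2^k$. This rules out arbitrary supports when $k\le m^{1/3}$, and even random supports when $k\le\frac12\log_2m$.

*One threshold, at zero.* Multiply the samples by $1+\chi/2$, where $\chi$ is a nonconstant $\pm1$ character. All signs are preserved. For $k$-sparse $x$, the resulting $h$ is $k$-sparse and has norm $\|x\|_2/2$.

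## 5. CONCLUSION

A typical sparse signal dithers itself well enough for near-optimal de-quantizing in a deterministic dictionary. Among fixed $\ell_p$ constraints, only $p=\infty$ realizes this gain.

The guarantees are asymptotic. The logarithmic exponents are not optimized, and (4) does not cover the block lengths simulated in [1]. We leave open the correct logarithmic factor, and whether Theorem 3 holds with two thresholds.

## A. PROOFS OF THEOREMS 2 AND 3

By scaling, take $\rho=1$ in both appendices. Put $\xi=A(x-x_0)$. Given $\omega=(\omega_j)$, the vector $\xi$ is centered Gaussian with covariance
$$\Sigma=\frac mk\sum_{j=1}^ka_{\omega_j}a_{\omega_j}^T .$$
Call $\Sigma$ *$(t,\delta)$-good* if every principal submatrix of $\Sigma-I$ of order at most $t$ has spectral norm at most $\delta$. We need four lemmas, of which the first two are standard.

**Lemma 6.** *Let $1\le t\le m$ and $0<\delta<1$. If $k\ge CK^2\delta^{-2}t\ln^4m$, then $\Sigma$ is $(t,\delta)$-good with probability at least $1-m^{-\ln^3m}$.*

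*Proof.* By (2), the $m$ functions $l\mapsto\sqrt mA_{il}$ are bounded by $K$ and orthonormal for the uniform probability measure. The statement is the restricted isometry theorem for $k$ independent samples of such a system [10, Thm. 12.31]. ∎

The next lemma is Maurey's empirical method, as used in [11]. For $s>0$, let $\mathcal Y_j$ be the set of averages of $j$ vectors from $\{\pm sa_l\}$, with repetition allowed. Then $|\mathcal Y_j|\le e^{jL}$.

**Lemma 7.** *If $y=Av$ with $\|v\|_1\le s$, there is a random $Y\in\mathcal Y_j$ with*
$$\mathbb EY=y,\qquad \mathbb E\|Y\|_2^2\le\|y\|_2^2+\frac{s^2}j,\qquad \mathbb E\|Y-y\|_\infty\le sK\sqrt{\frac{2L}{mj}} .$$

*Proof.* Write $y$ as the mean of a distribution on $\{\pm sa_l\}$ and average $j$ independent samples. The first two claims follow directly. By Hoeffding's lemma, each $Y_i-y_i$ is sub-Gaussian with variance proxy $s^2K^2/(mj)$. The maximal inequality for $2m$ such variables gives the third. ∎

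Vanishing low-order Hermite coefficients are known to reduce moments of functions of weakly correlated Gaussians; see Taqqu [12] and Bardet and Surgailis [13]. We need a form of this principle that is uniform in the moment order. Let $\mathcal P_5$ denote the real polynomials of degree at most five.

**Lemma 8.** *Let $\xi\sim N(0,\Sigma)$, where $\Sigma$ is $(t,\delta)$-good, $t\ge2$ is even, and $0<\delta\le1/2$. Let $f_1,\dots,f_m$ satisfy $\int f_iF\gamma=0$ for all $F\in\mathcal P_5$. If $\sum_i\int|f_i|\tilde\gamma\le U$ and $\max_i\sup|f_i|\le W$, then with probability at least $1-e^{-t}$,*
$$\Big|\sum_if_i(\xi_i)\Big|\le C\big(\delta^3U+\sqrt{tUW}+tW\big). \tag{8}$$

*Proof.* Consider a product $\prod_{i\in\mathcal S}f_i(\xi_i)^{r_i}$ with $r_i\ge1$ and $\sum r_i=t$. Let $j$ be the number of exponents equal to one. Put $\Delta=\Sigma_{\mathcal S\mathcal S}-I$. For complex $|\zeta|\le1/(2\delta)$, define
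$$d_\zeta(u)=\frac{\exp\big(-\frac12u^T(I+\zeta\Delta)^{-1}u\big)}{(2\pi)^{|\mathcal S|/2}\det(I+\zeta\Delta)^{1/2}},\qquad G(\zeta)=\int\prod_{i\in\mathcal S}f_i(u_i)^{r_i}\,d_\zeta(u)\,du,$$
using the analytic square root that equals one at $\zeta=0$. The expectation of the product is $G(1)$.

If $|w|\le1/2$, then $|1+w|\ge1/2$ and $\operatorname{Re}(1+w)^{-1}\ge2/3$. Diagonalizing $\Delta$ therefore gives
$$|d_\zeta(u)|\le3^{t/2}\prod_{i\in\mathcal S}\tilde\gamma(u_i).$$
In particular, $G$ is analytic in the disc and continuous on its closure.

Gaussian densities satisfy $\partial_\zeta d_\zeta=\frac12\sum_{i,i'}\Delta_{ii'}\partial_i\partial_{i'}d_\zeta$. Hence the $\ell$th derivative of $d_\zeta$ at zero is $d_0$ times a polynomial of degree at most $2\ell$. If $\ell<3j$, each monomial of that polynomial has degree at most five in some variable with $r_i=1$. Integration in that variable gives zero. Thus $G$ vanishes to order at least $3j$, and the Schwarz lemma yields
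$$|G(1)|\le3^{t/2}(2\delta)^{3j}\prod_{i\in\mathcal S}\int|f_i|^{r_i}\tilde\gamma .$$

Insert this bound into the multinomial expansion. For $\lambda>0$ with $\lambda W\le1$,
$$\begin{aligned}
\mathbb E\Big(\sum_if_i(\xi_i)\Big)^t
&\le \frac{t!\,3^{t/2}}{\lambda^t}\prod_i\Big(1+8\lambda\delta^3\!\int|f_i|\tilde\gamma+\sum_{r\ge2}\frac{\lambda^r}{r!}\int|f_i|^r\tilde\gamma\Big)\\
&\le\frac{t!\,3^{t/2}}{\lambda^t}\exp\big(8\lambda\delta^3U+\lambda^2UW\big).
\end{aligned}$$
Take $\lambda=t/B$, where $B=8\delta^3U+\sqrt{tUW}+tW$. The right side is then at most $(\sqrt3e^2B)^t$, and Markov's inequality gives (8). ∎

The last lemma constructs such functions from the thresholds.

**Lemma 9.** *Fix $R\ge1$. Let $[-R,R]$ contain $M\ge\max\{3,1/(R\alpha)\}$ consecutive thresholds of spacing $\alpha$, and let $0<\theta\le1$. There are functions $w^\pm\ge0$, $\phi$, and $\phi^\pm$ such that:*

1. *If $w^+(u)>0$, there is a threshold in $(u,u+\theta\alpha)$. If $w^-(u)>0$, there is one in $(u-\theta\alpha,u)$.*
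2. *On all of $\mathbb R$, we have $c\le\phi\le C$ and $|\phi^\pm-\phi|\le C\theta$.*
3. *The functions $f^\pm=w^\pm-\phi^\pm$ satisfy $|f^\pm|\le C/\theta$, $\int|f^\pm|\tilde\gamma\le C$, and $\int f^\pm F\gamma=0$ for $F\in\mathcal P_5$.*

*Proof.* Put $\mathcal I=[-2R,2R]$. We claim that there is $N=N(R)$ such that
$$\int F\,d\nu-\frac1N\int F\gamma\le N\int_{\mathcal I}F_+\qquad(F\in\mathcal P_5) \tag{9}$$
whenever $\nu$ is the uniform probability measure on three points of $[-R,R]$ with gaps at least $1/(5R)$.

Otherwise, choose a counterexample for each $N\in\mathbb N$, normalized by $\max_{\mathcal I}|F|=1$, and pass to a convergent subsequence of polynomials and triples. The limit satisfies $F\le0$ on $\mathcal I$ and $\int F\,d\nu\ge0$. It therefore vanishes at three interior points of $\mathcal I$, each with multiplicity at least two. This is impossible for a nonzero $F\in\mathcal P_5$.

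Now let $M'=\lfloor M/3\rfloor\ge M/5$, and keep the first $3M'$ thresholds $\tau_1<\dots<\tau_{3M'}$. They split into triples $(\tau_j,\tau_{j+M'},\tau_{j+2M'})$ with gaps $M'\alpha\ge1/(5R)$. By averaging, (9) holds for the uniform measure $\nu$ on the retained thresholds.

The functionals $F\mapsto\int_{\mathcal I}F\psi$ with $0\le\psi\le N$ form a compact convex subset of the dual of $\mathcal P_5$. Its support function is the right side of (9). By separation, the left side of (9) is one of these functionals. For the corresponding $\psi$, put
$$\phi=1/N+\psi\mathbf 1_{\mathcal I}/\gamma.$$
Then $c\le\phi\le C$, and $\phi\gamma$ has the same moments as $\nu$ through degree five.

Let $w^+\gamma$ be the uniform probability density on $\bigcup_j(\tau_j-\theta\alpha,\tau_j)$, and let $w^-\gamma$ be that on $\bigcup_j(\tau_j,\tau_j+\theta\alpha)$. Since $\alpha\le R$, both sets lie in $\mathcal I$. Each has length at least $3\theta/(5R)$. Hence $w^\pm\le C/\theta$ and $\int w^\pm\tilde\gamma\le C$.

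The moments of $w^\pm\gamma$ through degree five differ from those of $\nu$ by at most $C\theta$. Represent these differences in $L^2(\mathcal I)$ by polynomials $F^\pm\in\mathcal P_5$, so that $\max_{\mathcal I}|F^\pm|\le C\theta$. The choice $\phi^\pm=\phi+F^\pm\mathbf 1_{\mathcal I}/\gamma$ completes the construction. ∎

### Proof of Theorem 3

*Step 1: Parameters.* Let $c_0>0$ be a small constant. The constants $C,c$ below do not depend on $c_0$, and $C_*$ is chosen after $c_0$. Set
$$s^2=\Gamma k,\qquad J=\lfloor c_0^2k/L^{15}\rfloor,\qquad P=s^2/J,\qquad t_*=2\lceil16JL\rceil,$$
$$\Lambda=K\sqrt{2PL/m},\qquad\theta=\frac{kPL^2}{c_0^2m},\qquad\epsilon=\frac{c_0}{\sqrt{mP}}.$$
By (4), $J\ge1$ and $c_0^{-2}L^{15}\le P\le2\Gamma c_0^{-2}L^{15}$. Lemma 6 applies with $t=t_*$ and $\delta=Cc_0L^{-5}\le1/2$. Condition on an $\omega$ for which $\Sigma$ is $(t_*,\delta)$-good. Our choices give
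$$\delta^3P\le Cc_0,\qquad \frac{t_*P\Lambda^2}{\theta}\le Cc_0^2,\qquad\theta\sqrt P\le c_0,\qquad\epsilon\le\Lambda/4, \tag{10}$$
where the third inequality uses the upper bound in (4).

For each $i$, subtract $(Ax_0)_i$ from the thresholds and apply Lemma 9. This gives $w_i^\pm,\phi_i,\phi_i^\pm$, and $f_i^\pm$.

*Step 2: Two families of sums.* For $(Y^0,Y',Y'')\in\mathcal Y_J^3$, let $\mathcal T=\{i:|Y_i^0|\le2\Lambda\}$ and
$$b_i^\pm=\mathbf 1_{\mathcal T}(i)\,(\pm Y_i')_+\,(\pm Y_i''-\epsilon).$$
At most one of $b_i^\pm$ is nonzero. Their sum is
$$b_i=\mathbf 1_{\mathcal T}(i)\,(Y_i'Y_i''-\epsilon|Y_i'|).$$
Put $S=\sum_i\big(b_i^+f_i^+(\xi_i)+b_i^-f_i^-(\xi_i)\big)$. By Lemma 8 and a union bound, all triples satisfy
$$|S|\le C\Big(\delta^3\|b\|_1+\sqrt{t_*\|b\|_1\|b\|_\infty/\theta}+t_*\|b\|_\infty/\theta\Big), \tag{11}$$
except with probability at most $e^{3JL-t_*}\le e^{-29L}$.

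Next, for each integer $\ell\ge0$ with $4^\ell\le J$, set
$$\lambda_\ell=2^\ell\Lambda,\qquad j_\ell=\lceil16J/4^\ell\rceil,\qquad t_\ell=2\lceil j_\ell L\rceil\le t_*.$$
There are at most $2L$ such $\ell$. For $Y\in\mathcal Y_{j_\ell}$, put $\mathcal D=\{i:|Y_i|>\lambda_\ell/2\}$. By Lemma 8, all these pairs $(\ell,Y)$ satisfy
$$\Big|\sum_{i\in\mathcal D}f_i^{\operatorname{sgn}Y_i}(\xi_i)\Big|\le C\Big(\delta^3|\mathcal D|+\sqrt{t_\ell|\mathcal D|/\theta}+t_\ell/\theta\Big), \tag{12}$$
except with probability at most $\sum_\ell e^{j_\ell L-t_\ell}\le2Le^{-16L}$.

Including Lemma 6, the total failure probability is at most $1/m$. Fix a signal for which (11) and (12) hold.

Suppose that a consistent $x+h$ satisfies (7) and $\|Ah\|_2>\theta\alpha/\epsilon$. The unit vector $y=Ah/\|Ah\|_2$ satisfies the hypothesis of Lemma 7. Consistency and part 1 of Lemma 9 give
$$w_i^\pm(\xi_i)>0\quad\Longrightarrow\quad\pm y_i\le\epsilon. \tag{13}$$
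We derive a contradiction in each of two cases.

*Step 3: Small entries carry at least half the energy.* Suppose $\sum_{|y_i|\le\Lambda}y_i^2\ge1/2$. By Lemma 7, choose $Y^0\in\mathcal Y_J$ with $\|Y^0-y\|_\infty\le\Lambda$. Its set $\mathcal T$ satisfies $\|y_{\mathcal T}\|_2^2\ge1/2$ and $\|y_{\mathcal T}\|_\infty\le3\Lambda$.

Draw $Y',Y''\in\mathcal Y_J$ independently as in Lemma 7. In this step, expectations refer only to these two vectors. Independence gives
$$\mathbb E\|b\|_1\le\mathbb E\|Y'\|_2\,\big(\mathbb E\|Y''\|_2+\epsilon\sqrt m\big)\le CP,\qquad \mathbb E\|b\|_\infty\le4\Lambda(4\Lambda+\epsilon)\le C\Lambda^2.$$
Averaging (11), and using Cauchy–Schwarz and (10), we obtain
$$\mathbb E|S|\le Cc_0. \tag{14}$$

For $i\in\mathcal T$, independence also gives $\mathbb Eb_i^\pm=(\pm y_i-\epsilon)\,\mathbb E(\pm Y_i')_+$. By (13), $w_i^\pm(\xi_i)\,\mathbb Eb_i^\pm\le0$. Part 2 of Lemma 9 now yields
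$$\begin{aligned}
-\mathbb ES&\ge\sum_{i\in\mathcal T}\big(\phi_i^+(\xi_i)\,\mathbb Eb_i^++\phi_i^-(\xi_i)\,\mathbb Eb_i^-\big)\\
&\ge\sum_{i\in\mathcal T}\phi_i(\xi_i)\big(y_i^2-\epsilon\,\mathbb E|Y_i'|\big)-C\theta\sum_{i\in\mathcal T}(|y_i|+\epsilon)\,\mathbb E|Y_i'|\\
&\ge c/2-C\epsilon\sqrt{mP}-C\theta\sqrt P\\
&\ge c/2-Cc_0 .
\end{aligned}$$
This contradicts (14) for small $c_0$.

*Step 4: Large entries carry more than half the energy.* Suppose $\sum_{|y_i|>\Lambda}y_i^2>1/2$. Since $\|y\|_\infty\le sK/\sqrt m\le\Lambda\sqrt J$, the intervals $(\lambda_\ell,2\lambda_\ell]$ cover all the magnitudes in this sum. Hence, for some $\ell$, at least $1/(16L\lambda_\ell^2)$ entries exceed $\lambda_\ell$ in magnitude.

By Lemma 7, choose $Y\in\mathcal Y_{j_\ell}$ with
$$\|Y-y\|_\infty\le\Lambda\sqrt{J/j_\ell}\le\lambda_\ell/4.$$
Its set $\mathcal D$ contains all those entries. Since $t_\ell\le CJL/4^\ell$,
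$$\frac{t_\ell}{\theta|\mathcal D|}\le\frac{CJL^2\Lambda^2}{\theta}\le\frac{Cc_0^2L}{P}\le Cc_0^2 .$$
The right side of (12) is therefore at most $Cc_0|\mathcal D|$.

On the other hand, each $i\in\mathcal D$ has $(\operatorname{sgn}Y_i)\,y_i>\lambda_\ell/4\ge\epsilon$. By (13), $w_i^{\operatorname{sgn}Y_i}(\xi_i)=0$. Every summand in (12) is thus at most $-c+C\theta$. This is again a contradiction for small $c_0$.

We conclude that
$$\|Ah\|_2\le\frac{\theta\alpha}{\epsilon}=\frac{\alpha kP^{3/2}L^2}{c_0^3\sqrt m}\le C_*\frac{\alpha kL^{25}}{\sqrt m}.\qquad∎$$

### Proof of Theorem 2

Let $h=\hat x-x$. Both $(Ax)_i$ and $(A\hat x)_i$ lie in the closed cell centered at $z_i$, so $\hat x$ is consistent with $x$. Since $\alpha\le R$, the threshold hypothesis of Theorem 3 holds with $2R$ in place of $R$. We apply that theorem with $\Gamma=48/\beta^2$.

Let $\mathcal S$ index the $n_x$ largest entries of $h$ in magnitude. Since $x$ is feasible, $\|\hat x\|_q\le\|x\|_q$. Subadditivity of $|\cdot|^q$ gives
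$$\|h_{\mathcal S^c}\|_q^q\le\|h_{\mathcal X^c}\|_q^q\le\|h_{\mathcal X}\|_q^q+2\|x_{\mathcal X^c}\|_q^q\le\|h_{\mathcal S}\|_q^q+2\|x_{\mathcal X^c}\|_q^q .$$
We pass to $\ell_1$ by a rearrangement argument in the manner of [14]. Multiply by $a^{1-q}$, where $a=\min_{l\in\mathcal S}|h_l|\le\|h\|_1/n_x$. With $d=n_x^{1-1/q}\|x_{\mathcal X^c}\|_q$, this gives
$$\|h\|_1\le2\|h_{\mathcal S}\|_1+2\|h\|_1^{1-q}d^q. \tag{15}$$

The definition of coherence gives $|\langle a_l,Ah\rangle|\ge(1+\mu)|h_l|-\mu\|h\|_1$. The columns indexed by $\mathcal S$ form a matrix with squared spectral norm at most $1+\mu(n_x-1)\le3/2$. Summing over $\mathcal S$ and using $n_x\le2k$, we get
$$(1+\mu)\|h_{\mathcal S}\|_1\le\mu n_x\|h\|_1+\sqrt{3k}\,\|Ah\|_2.$$
Together with (5) and (15), this implies
$$\tfrac\beta2\|h\|_1\le\sqrt{3k}\,\|Ah\|_2+2\|h\|_1^{1-q}d^q. \tag{16}$$
Also, $\|h\|_2^2\le\|Ah\|_2^2+\mu\|h\|_1^2$ and $\mu\le1/k$, so
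$$\|h\|_2\le\|Ah\|_2+\|h\|_1/\sqrt k. \tag{17}$$

If (7) holds, then (17) and Theorem 3 bound $\|h\|_2$ by the first term of (6). If (7) fails, then $\sqrt{3k}\|Ah\|_2<\beta\|h\|_1/4$, and (16) gives $\|h\|_1\le(8/\beta)^{1/q}d$. In this case (17) gives $\|h\|_2\le2\|h\|_1/\sqrt k$, which is bounded by the second term of (6). ∎

## B. PROOFS OF THEOREMS 4 AND 5

Let $D$ be the number of distinct indices $\omega_j$. Since $k\le n_a$, we have $\mathbb ED\ge(1-1/e)k$. The bounded-differences inequality gives $D\ge k/2$ with probability at least $1-e^{-ck}$. Given $\omega$, the $D$ active coefficients are independent centered Gaussians of variance at least $m/k$.

### Proof of Theorem 4

We show that a fixed shrinkage of $x$ is feasible. Put
$$G_\kappa(u)=|Q_\alpha(u)-(1-\kappa)u|^p-|Q_\alpha(u)-u|^p,\qquad\Theta(v)=\sum_{j\in\mathbb Z}\gamma(v+j\alpha).$$
By Poisson summation and Jacobi's triple product, $\Theta(v)$ is a positive multiple of
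$$\prod_{j\ge1}\big(1+2r^{2j-1}\cos(2\pi v/\alpha)+r^{4j-2}\big),\qquad r=e^{-2\pi^2/\alpha^2}.$$
It is therefore even and strictly decreasing on $[0,\alpha/2]$. Using $u\gamma(u)=-\gamma'(u)$, we find
$$\frac d{d\kappa}\Big|_{\kappa=0}\int G_\kappa\gamma=p\int_{-\alpha/2}^{\alpha/2}\operatorname{sgn}(v)|v|^{p-1}\Theta'(v)\,dv<0 .$$
Fix $\kappa\in(0,1)$ with $\bar G=\int G_\kappa\gamma<0$.

Apply Lemma 6 with $t=2$ and $\delta=CL^2/\sqrt k$. We may assume $\delta\le1/2$, since otherwise the theorem is vacuous. The function $G_\kappa$ has polynomial growth, and Gaussian densities depend smoothly on their covariance. Hence, given a good $\omega$ and for $i\ne i'$,
$$|\mathbb EG_\kappa(\xi_i)-\bar G|\le C\delta,\qquad|\mathbb EG_\kappa(\xi_i)G_\kappa(\xi_{i'})-\bar G^2|\le C\delta,\qquad\mathbb EG_\kappa(\xi_i)^2\le C.$$
By Chebyshev's inequality, $\sum_iG_\kappa(\xi_i)<0$ except with probability at most $C(\delta+1/m)$.

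On this event $(1-\kappa)x$ is feasible, so $\|\hat x\|_q\le(1-\kappa)\|x\|_q$. With $\mathcal X=\operatorname{supp}x$, subadditivity and Hölder's inequality give
$$\big(1-(1-\kappa)^q\big)\|x\|_q^q\le\|(x-\hat x)_{\mathcal X}\|_q^q\le k^{1-q/2}\|x-\hat x\|_2^q .$$
Finally, the bound on $D$ and Chebyshev's inequality give $\|x\|_q^q\ge ck(m/k)^{q/2}$, except with probability at most $C/k$. Thus $\|x-\hat x\|_2\ge c\sqrt m$. This is the claim, since $\alpha$ is fixed. ∎

### Proof of Theorem 5

Condition on an $\omega$ with $D\ge k/2$. Each $\xi_i$ has variance at most $K^2$, so $\|\xi\|_\infty\le2K\sqrt L$ except with probability at most $1/m$.

The thresholds in this range define at most $H=\lceil Cm\sqrt L/\alpha\rceil$ hyperplanes in the coefficient space $\mathbb R^D$, where we take $C\ge R$ so that $H\ge D$. They form at most $(eH/D)^D$ cells. On the event above, and outside a null set, the cell determines $z$ and hence $\hat x$.

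The density of $x$ on $\mathbb R^D$ is at most $(2\pi m/k)^{-D/2}$. A ball of radius $r$ has volume at most $(2\pi e/D)^{D/2}r^D$, and thus probability at most $(r\sqrt{2e/m})^D$. Summing over the cells gives
$$\Pr\big(\|x-\hat x\|_2\le r\mid\omega\big)\le\frac1m+\Big(\frac{eHr\sqrt{2e}}{D\sqrt m}\Big)^D .$$
For $r=c\alpha k/\sqrt{mL}$ with small $c$, the last term is at most $2^{-D}$. ∎

## C. REFERENCES

[1] G. Pope, C. Studer, and M. Baes, "Coherence-based recovery guarantees for generalized basis-pursuit de-quantizing," *Proc. IEEE ICASSP*, 2012.

[2] L. Jacques, D. K. Hammond, and M. J. Fadili, "Dequantizing compressed sensing: When oversampling and non-Gaussian constraints combine," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, pp. 559–571, 2011.

[3] C. Xu and L. Jacques, "Quantized compressive sensing with RIP matrices: The benefit of dithering," arXiv:1801.05870.

[4] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

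[5] L. Jacques, "Small width, low distortions: Quantized random embeddings of low-complexity sets," arXiv:1504.06170.

[6] N. T. Thao and M. Vetterli, "Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates," *IEEE Trans. Signal Process.*, vol. 42, no. 3, 1994.

[7] Y. Wang and Z. Xu, "The performance of PCM quantization under tight frame representations," arXiv:1103.3846.

[8] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, no. 1, 2008.

[9] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," arXiv:2108.07630.

[10] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[11] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, no. 8, 2008.

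[12] M. S. Taqqu, "Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence," *Z. Wahrsch. Verw. Gebiete*, vol. 40, 1977.

[13] J.-M. Bardet and D. Surgailis, "Moment bounds and central limit theorems for Gaussian subordinated arrays," arXiv:1104.4732.

[14] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, no. 3, 2007.
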